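# Frozen and Evolving Sheaves: A Dichotomy for Oversmoothing in Neural Sheaf Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion with the right cellular sheaf solves any node classification task in the infinite time limit. The sheaves known to do this are built from the labels, whereas a model must compute its sheaf from the features. We determine what survives this restriction. For a sheaf that is computed once and then frozen, we prove a Poincaré inequality on sparse contextual stochastic block models: every signal of low sheaf Dirichlet energy is close to a function of each node's local neighbourhood. It covers all uniformly invertible restriction maps and every fixed stalk dimension. Consequently, a frozen orthogonal sheaf eventually forgets everything outside the receptive field of its learner, at a rate $1/t$ that is sharp up to logarithms. A sheaf that evolves with the features behaves in the opposite way. With three-dimensional stalks, one channel, and no weights or activations, its infinite time limit computes any Weisfeiler–Lehman classifier on graphs with locally distinct features, and approaches the local Bayes accuracy. On some block models, the frozen limit is close to chance while the evolving limit is almost perfect.

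## 1 Introduction

Deep Graph Neural Networks (GNNs) tend to oversmooth [21], and many perform poorly when neighbouring nodes have different labels. Bodnar et al. [5] proposed to treat both problems by diffusing with a sheaf Laplacian. They showed that the harmonic space of a suitable sheaf separates the classes of any connected graph, and they introduced models that learn the sheaf from data.

Their separation results concern a fixed sheaf built from the labels. Their models use a sheaf that is computed locally and changes at every layer. This leaves open whether a learned sheaf can ever deliver what the harmonic theory promises. Recent experiments cast doubt on it: identity sheaves often match learned ones, and trained networks do not behave as the theory suggests [15, 19].

**Contributions.** We show that the answer depends on whether the sheaf evolves.

In Section 3 we study frozen sheaves. Our main result, Theorem 4, bounds the non-local part of any signal by its sheaf Dirichlet energy. It implies that, at any fixed margin, infinitely deep diffusion with an orthogonal sheaf is no more accurate than a classifier that sees the learner's receptive field and the node degree. General invertible maps gain at most one hop. This remains true if the learner is trained on the same graph with every label revealed.

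In Section 4 we let the sheaf depend on the current features. We prove that one smooth rule with values in $SO(3)$ can carry out a prescribed message passing computation on graphs of all sizes, and then hold the answer forever (Theorem 7). Corollary 9 separates the two regimes. All proofs are in the appendices.

## 2 Background

**Cellular Sheaves.** A sheaf $\mathcal F$ with $d$-dimensional stalks on a graph $G$ has a $d\times d$ restriction map $\mathcal F_{v\trianglelefteq e}$ for each incident node–edge pair [13]. Let $d_v$ be the degree of $v$ and $D_v=\sum_e\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{v\trianglelefteq e}$. Isolated nodes are ignored. A signal $X$ with $f$ channels consists of matrices $X_v\in\mathbb R^{d\times f}$. Writing $y_v=D_v^{-1/2}X_v$, the normalised sheaf Laplacian $\Delta_{\mathcal F}$ and the Dirichlet energy per node are given by

$$
E_{\mathcal F}(X)=\frac1n\operatorname{tr}(X^\top\Delta_{\mathcal F}X)=\frac1n\sum_{e=vu}\|\mathcal F_{v\trianglelefteq e}y_v-\mathcal F_{u\trianglelefteq e}y_u\|^2 ,
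$$

where $n$ is the number of nodes. Signals carry the Frobenius norm and restriction maps the operator norm. Sheaf diffusion is the equation $\dot X=-\Delta_{\mathcal F}X$.

**The Block Model.** We use the sparse contextual stochastic block model [4, 9]. Each node independently receives a label $\ell_v\in\{1,\dots,C\}$ with law $\pi$, and a feature $\xi_v\in\mathbb R^q$ whose law depends only on $\ell_v$. Given the labels, each edge $vu$ appears independently with probability $B_{\ell_v\ell_u}/n$. We assume that $C\ge2$, that $\pi$ and the symmetric matrix $B$ have positive entries, and that $(B_{ab}\pi_b)$ has spectral radius greater than one. Both homophilic and heterophilic graphs are included.

Locally, $G$ converges to the Galton–Watson tree $T$ in which a node of label $a$ has $\mathrm{Poisson}(B_{ab}\pi_b)$ children of label $b$. The *core* $G^\circ$ is the largest subgraph of minimum degree at least two. The root of $T$ is *in the core* if at least two of its children have infinite subtrees. This event has positive probability, which is close to one when the entries of $B$ are large.

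**Views and Accuracy.** Let $b_r(v)$ be the isomorphism class of the rooted ball of radius $r$ around $v$, with its features. The *view* of $v$ at radius $r$ is the pair $(d_v,b_r(v))$. Let $\beta_r$ be the best probability of guessing the root label of $T$ from this view, conditional on the root being in the core.

If all classes have the same expected degree, $\beta_0$ is the best accuracy of a classifier that ignores the graph. The limit $\beta_\infty=\lim_r\beta_r$ is the *local Bayes accuracy* (compare [4]). No GNN of fixed depth exceeds it.

A readout $g:\mathbb R^{d\times f}\to\{1,\dots,C\}$ classifies $v$ *with margin* $\Gamma$ if $g=\ell_v$ on the open ball of radius $\Gamma$ around $X_v$. We write $\mathrm{acc}_\Gamma(X)$ for the largest fraction of core nodes that a single readout, linear or not, classifies with margin $\Gamma$.

## 3 The Expressive Power of Frozen Sheaves

**Preliminaries.** The *$r$-neighbourhood* of a directed edge $(v,u)$ is the subgraph induced on the nodes within distance $r$ of $v$ or $u$. It carries its features, and $v,u$ are marked in this order.

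**Definition 1.** An *$r$-local learner* is a measurable function $\Phi$ that computes $\mathcal F_{v\trianglelefteq vu}$ from the isomorphism class of the $r$-neighbourhood of $(v,u)$. It is *$K$-bounded* if its values and their inverses have norm at most $K$.

The learner $\Phi(\xi_v,\xi_u)$ of [5] is $0$-local. Applying it after $r$ rounds of message passing gives an $r$-local learner. The case $K=1$ is exactly that of orthogonal maps. Larger $K$ covers the symmetric, diagonal and general invertible classes of [5]. To allow for training, our bounds are uniform over families of learners.

**Definition 2.** A set of edge neighbourhoods is *$\eta$-rare* if the expected number of directed edges whose neighbourhood lies in it is at most $(\eta+o(1))n$. A family $\mathcal H$ of learners is *tame* if, for every $\eta>0$, it has a finite $\eta$-net for the uniform distance outside some $\eta$-rare set.

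Finite families are tame. By the Arzelà–Ascoli theorem, so is any $K$-bounded family that is equicontinuous in the features on each neighbourhood shape. An example is a fixed continuous architecture with weights in a compact set. If the features take finitely many values, the family of *all* $r$-local $K$-bounded learners is tame.

### 3.1 A Poincaré Inequality for Learned Sheaves

The classical Poincaré inequality says that a signal of low energy is nearly constant. Sheaves are designed to violate this. We show that it holds again for learned sheaves once constants are replaced by local functions. Write $|x|_*=\min\{1,\|x\|\}$.

**Definition 3.** Let $\Pi$ be a finite partition of the feature space, and let $b_s^\Pi(v)$ be $b_s(v)$ with each feature replaced by its cell. The *non-local variance* of $X$ is

$$
V_s^\Pi(X)=\inf_h\frac1n\sum_{v\in G^\circ}\big|X_v-h(d_v,b_s^\Pi(v))\big|_*^2 .
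$$

The partition prevents $h$ from using a continuous feature as a node identifier.

**Theorem 4.** *There is a constant $A=A(\pi,B)$ with the following property. Let $\mathcal H$ be a tame family of $r$-local $K$-bounded learners. Put $s=r$ if $K=1$, and $s=r+1$ otherwise. For every integer $L\ge A\,(r+\log(2Kdf))$ there is a finite partition $\Pi$, independent of $n$, such that*

$$
\limsup_{n\to\infty}\ \mathbb E\sup_{\Phi\in\mathcal H,\ \|X\|^2\le n}\Big[V_s^\Pi(X)-A\,L^4K^{4L}\,E_{\mathcal F}(X)\Big]\le e^{-L/A},
$$

*where $\mathcal F$ is the sheaf computed by $\Phi$.*

The supremum is inside the expectation, so both $\Phi$ and $X$ may depend on the entire labelled graph. It is nonnegative, as $X=0$ shows. We read expectations of suprema as outer expectations.

The idea of the proof is that a low-energy signal can be reconstructed by transport from its values at a few landmarks. It therefore carries too little information to adapt to the random edges of a much larger set of test nodes. A test node in the core receives its value along two essentially independent paths. Two independent predictions can agree only if both are determined by what they share, which is the ball around the node.

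### 3.2 Oversmoothing and Accuracy

**Corollary 5.** *In the setting of Theorem 4, let $t\ge1$ and $0<\Gamma\le1$. Take suprema over $\Phi\in\mathcal H$ and all $X$ with $\|X\|^2\le n$ and $E_{\mathcal F}(X)\le1/t$. For a suitable finite partition $\Pi$,*

$$
\limsup_n\mathbb E\sup V_s^\Pi(X)\le\epsilon(t),\qquad 
\limsup_n\mathbb E\sup\mathrm{acc}_\Gamma(X)\le\beta_s+\frac{\epsilon(t)}{\Gamma^2}.
$$

*For orthogonal sheaves, $\epsilon(t)=A'(r+\log(2dft))^4/t$ with $A'=A'(\pi,B)$. For any fixed $K,r,d,f$, one can take $\epsilon(t)=O(t^{-c})$ for some $c>0$. The suprema include the output of sheaf diffusion at every time in $[t,\infty]$, from every input with $\|X(0)\|^2\le n$.*

In particular, the harmonic limit has accuracy at most $\beta_s$ at every fixed margin. For the orthogonal learner of [5], frozen at time zero, this bound is $\beta_0$.

Only the energy enters the statement. It therefore also applies to any nonlinear network whose output has low energy for the learned sheaf, and to eigenvectors of $\Delta_{\mathcal F}$ with small eigenvalues. An eigenvector of norm $\sqrt n$ that beats $\beta_s$ by a fixed amount, at a fixed margin, must have its eigenvalue bounded away from zero. Diffusion then damps it exponentially.

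For orthogonal sheaves the rate is optimal up to the logarithm.

**Proposition 6.** *Suppose the features take three values, each with positive probability in every class. There is $c>0$ such that, for every large $t$, some $0$-local learner with values in $SO(2)$ and some input with $\|X(0)\|^2\le n$ satisfy $V_0^\Pi(X(t))\ge c/t$ for all $\Pi$, with probability tending to one.*

The positivity of $B$ cannot be dropped. Consider a bipartite model with labels $\pm1$ and continuous scalar features. The learner $\operatorname{sign}(\xi_v-\xi_u)$ has transport $-1$ on every edge, so $\ell_v\sqrt{d_v}$ is harmonic even if the features are pure noise. The main synthetic experiment of [5] uses a bipartite graph. By Corollary 5, this mechanism fails as $n\to\infty$ once there is any fixed positive rate of edges within each class.

The extra hop for $K>1$ comes from the normalisation. A symmetric scalar sheaf has the harmonic vector $(D_v^{1/2})_v$, which aggregates over the edges at $v$.

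> **Summary:** A frozen learned sheaf still oversmooths. Its limit need not be constant, but it is a function of the neighbourhood that the learner and the normalisation have already seen.

## 4 The Expressive Power of Evolving Sheaves

We now recompute the sheaf from the current signal. Take $d=3$ and $f=1$. For a smooth map $\Phi:S^2\times S^2\to SO(3)$, consider

$$
\dot X=-\Delta_{\mathcal F(X)}X,\qquad \mathcal F(X)_{v\trianglelefteq vu}=\Phi\Big(\frac{X_v}{\|X_v\|},\frac{X_u}{\|X_u\|}\Big).\tag{1}
$$

This is the continuous model of [5] with identity weights and no activation. The rule does not depend on time.

Call a node *proper* if it and its neighbours have pairwise distinct features. The hypothesis of [5, Proposition 18], that directed edges have distinct feature pairs, makes every node proper. Let $c_R(v)$ be the colour of $v$ after $R$ rounds of the Weisfeiler–Lehman (WL) test started from the features. Represent class $a$ by the unit vector

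$$
\mathbf t_a=(\cos\lambda_a^*,\sin\lambda_a^*,0),\qquad \lambda_a^*=1+4a/C .
$$

**Theorem 7.** *Fix a finite feature set, an integer $R\ge1$, a map $\psi$ from $R$-round WL colours to classes, and $\delta>0$. There are an encoder $\mathrm{enc}$ with values in $S^2$ and a smooth $\Phi$ such that the following holds on every finite graph. The solution of (1) with $X_v(0)=\sqrt{d_v}\,\mathrm{enc}(\xi_v)$ converges as $t\to\infty$, and*

$$
\Big\|\frac{X_v(\infty)}{\sqrt{d_v}}-\mathbf t_{\psi(c_R(v))}\Big\|\le\delta
$$

*whenever all nodes within distance $R+1$ of $v$ are proper.*

The stalk dimension does not grow with the depth, the number of classes or the size of the graph. The WL test is also an upper bound: by uniqueness of solutions, nodes with the same stable colour follow the same trajectory.

The construction keeps the signal almost harmonic. A mismatch of angle $\varepsilon$ on each edge moves the features at speed $\varepsilon$ and dissipates them at rate $\varepsilon^2$. A computation lasting time $O(1/\varepsilon)$ therefore loses only $O(\varepsilon)$ of the norm.

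**Corollary 8.** *Suppose the feature laws of the block model have no atoms. For every $\delta>0$, there are an encoder and a rule $\Phi$ for which the linear readout $\arg\max_a\langle\mathbf t_a,X_v(\infty)\rangle$ classifies at least a fraction $\beta_\infty-\delta$ of the core with margin $1/C$, with probability tending to one.*

Atoms can be removed by appending an independent random number to each feature. If this same $\Phi$ is evaluated only at time zero, it is a $0$-local orthogonal learner, and its limiting accuracy is at most $\beta_0$. Deeper frozen learners do not close the gap.

**Corollary 9.** *For every $r$ and $\delta>0$ there is a balanced two-class model with Gaussian features, which may be chosen homophilic or heterophilic, with the following properties as $n\to\infty$.*

1. *Every tame family of frozen $r$-local $K$-bounded learners has expected accuracy at most $1/2+\delta$ at $t=\infty$, for all fixed $K,d,f$ and every fixed margin.*
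2. *Some evolving sheaf of the form (1) has accuracy at least $1-\delta$ at $t=\infty$, with margin $1/2$.*

> **Summary:** Letting the sheaf evolve is what allows pure diffusion to retain information from beyond the learner's receptive field. Three-dimensional rotations already suffice for arbitrary message passing at infinite depth.

## 5 Related Work, Discussion, and Conclusion

**Sheaf Neural Networks and Sheaf Learning.** The closest work is [5]. Its separation results have been extended to hypergraphs [17] and to implicit models [7], again with a sheaf chosen for the task. Other analyses describe the harmonic space of a given sheaf through frustration [3], index theory [10] or quiver representations [11]. Theorem 4 instead uses the fact that the sheaf is computed locally. It is consistent with [5, Proposition 18], which fits any sheaf on one graph using a learner whose capacity may grow with that graph.

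Bundle neural networks are universal given injective positional encodings and weight matrices [2]. Evolving restriction maps and nonlinear sheaf diffusion appear in [14, 25]. We know of no earlier universality theorem for the infinite time limit of pure sheaf diffusion.

**Heterophily and Oversmoothing.** Attention networks also recompute their operator at every layer, yet they oversmooth under the assumptions of [23], where the weights are positive scalars. Theorem 7 shows that rotations behave differently. The use of local Bayes accuracy as a benchmark follows [4].

**Techniques.** Theorem 4 is in the spirit of rigidity theorems for cocycles [20, 22] and of entropy arguments on random regular graphs [1], although we use none of their results. The proof combines the cavity method, a compression bound, and a weighted form of min-wise sampling [8]. Theorem 7 uses the familiar encoding of neighbourhoods by sums [24]. Steering interacting particles on a sphere is also the viewpoint of [12]. Corollary 9 uses the Kesten–Stigum second moment calculation [18].

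**Limitations.** The negative results concern the core, fixed margins, and parameters that do not grow with $n$. They do not cover singular restriction maps. They also leave room for frozen sheaves to help at moderate depth, or with renormalisation when the energy stays large. The positive result is an existence theorem. Its rule is slow and finely tuned, and we do not show that training finds it.

**Conclusion.** On sparse block models, projecting onto the harmonic space of a frozen invertible sheaf adds at most one hop to what its learner knew. An evolving sheaf can use arbitrarily many hops and keep the result for all time. This gives a theoretical reason to relearn the sheaf during diffusion.

## Appendix A: Poincaré Inequality Proofs

Put $k=\max B_{ab}>1$ and $\kappa=\min B_{ab}/k$. The symbol $\lesssim$ hides constants depending only on $(\pi,B)$. Terms $o(n)$ are taken with all other parameters fixed.

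### A.1 Walks in the core

We use two standard facts about the block model [6; 16, Chapter 3].

* **(F1)** For each fixed radius, the empirical distribution of labelled balls converges in probability to the law of the corresponding ball of $T$. This also holds with finite-valued marks that are independent given the labels.
* **(F2)** The fraction of nodes in the largest component converges in probability to $\mathbb P(|T|=\infty)$. This component contains a cycle with probability tending to one.

Together they show that the expected fraction of nodes in tree components of size at least $M$ tends to zero as $n\to\infty$ and then $M\to\infty$. Degrees are dominated by $\mathrm{Bin}(n,k/n)$, so they are uniformly integrable and $\mathbb P(d_v>L)\lesssim e^{-L}$.

Call a directed edge *live* if it begins an infinite non-backtracking walk. An edge belongs to the core exactly when it is live in both directions. Let $S$ contain each node independently with probability $p$, and put $H=G-S$. We take $p$ small enough that $H$ is still supercritical.

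**Lemma 10.** *(F1) remains true when balls also record membership of $S$ and which directed edges are live in $G$ and in $H$.*

*Proof.* Beginning a non-backtracking walk of $M$ edges is a local property. On $T$ it decreases to liveness as $M\to\infty$. If $(v,u)$ has this property in $G$ but is not live, then $u$ lies in a tree component of $G-vu$ with at least $M$ nodes. Given the labels, the edge $vu$ is independent of $G-vu$ and has probability at most $k/n$. The expected number of such edges, divided by $n$, therefore vanishes as $n\to\infty$ and then $M\to\infty$. The same argument applies to $H$. Ball sizes are uniformly integrable, so a vanishing fraction of balls contains such an edge. ∎

For a directed core edge $e$, let $\mu_e$ be the law of the non-backtracking random walk in $G^\circ$ that has $L$ edges and begins with $e$. Its transition matrix on directed edges is doubly stochastic. Hence

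$$
\sum_e\mu_e(\text{the }j\text{th edge is }e')=1\tag{2}
$$

for every $j\le L$ and every directed core edge $e'$.

A non-backtracking core walk $(v=w_0,w_1,\dots,w_L)$ with $v\in S$ is *intact* if:

1. the ball of radius $L+r+1$ around $v$ is a tree;
2. no node of $S\setminus\{v\}$ is within distance $r$ of the walk;
3. for $1\le j<L$, the core neighbours $w\ne w_{j-1}$ of $w_j$ are exactly the nodes $w\ne w_{j-1}$ for which $(w_j,w)$ is live in $H$.

**Lemma 11.** *There is $\theta=\theta(\pi,B)\in[1/e,1)$ such that, for all $p$ below a constant depending on $(\pi,B)$,*

$$
\mathbb E\sum_e\sum_\gamma\mu_e(\gamma)^2\lesssim\theta^Ln+o(n),\qquad
\mathbb E\sum_{e=(v,u),\ v\in S}\mu_e(\text{not intact})\lesssim L(2k)^rp^2n+o(n).
$$

*Proof.* By Lemma 10 and uniform integrability, we may compute on $T$. Say that a node *survives* if its subtree is infinite. The walk moves to a uniformly chosen surviving child. For an upper bound we sum over all surviving children of the root.

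Let $\sigma_a>0$ be the survival probability for label $a$, and put $m_a=\sum_bB_{ab}\pi_b\sigma_b$. The number $N_a$ of surviving children is $\mathrm{Poisson}(m_a)$, and $\sigma_a=1-e^{-m_a}$. Let $\theta$ be the maximum of $1/e$ and the numbers $\mathbb E[1/N_a\mid N_a\ge1]$. At a node with $N$ surviving children, the sum of squared walk probabilities is $N^{-2}$ times the total of the corresponding sums at those children. Induction on the length proves the first bound.

For the second, let $\sigma'_a$ be the probability of an infinite line of descendants avoiding $S$. It is the largest fixed point of the monotone map

$$
\Psi(x)_a=1-\exp\Big(-(1-p)\sum_bB_{ab}\pi_bx_b\Big).
$$

We have $\Psi((1-cp)\sigma)_a=\sigma_a-(1+c)p\,m_ae^{-m_a}+O_c(p^2)$ and $m_ae^{-m_a}<\sigma_a$. For a large constant $c$ and small $p$, this is at least $(1-cp)\sigma_a$. Thus $\sigma'\ge(1-cp)\sigma$. So a node has, in expectation, $O(p)$ surviving children that lie in $S$ or cease to survive when $S$ is removed. It also has at most $(2k)^r$ descendants within depth $r$ in expectation, counting itself.

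For $j\ge1$, given the label of $w_j$, its subtree is a Galton–Watson tree conditioned on survival. This conditioning costs a factor at most $1/\min_a\sigma_a$. Each $w_j$ therefore causes a failure of condition 2 or 3 with probability $\lesssim(2k)^rp$. At the root, the expected product of the degree and the size of the $r$-ball is $\lesssim(2k)^r$, which gives the same contribution. Sum over $j$ and multiply by the probability $p$ that the root lies in $S$. ∎

### A.2 Finitely many features and learners

For $y=(y_v)$ with $y_v\in\mathbb R^{d\times f}$, write $\delta_ey=\mathcal F_{v\trianglelefteq e}y_v-\mathcal F_{u\trianglelefteq e}y_u$ and

$$
U(y)=\inf_h\frac1n\sum_{v\in G^\circ}|y_v-h(b_r(v))|_*^2,\qquad E_*(y)=\frac1n\sum_e|\delta_ey|_*^2 .
$$

**Proposition 12.** *There is $A_0=A_0(\pi,B)$ with the following property. Suppose the features take finitely many values and $\mathcal H$ is a finite family of $r$-local $K$-bounded learners. Let $L\ge A_0$ and $p=\theta^{L/4}$. Then*

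$$
\limsup_n\mathbb E\max_{\Phi,y}\big[U(y)-A_0L^3K^{4L-2}E_*(y)\big]\lesssim L^3K^2(2k)^r\sqrt{dfp},
$$

*where the maximum is over $\Phi\in\mathcal H$ and $y$ with $\sum_vd_v\|y_v\|^2\le K^2n$.*

*Proof.* Let $(\Phi,y)$ be any admissible pair chosen as a function of the graph, labels and features. It suffices to prove

$$
\mathbb EU(y)\lesssim L^3K^{4L-2}\,\mathbb EE_*(y)+L^3K^2(2k)^r\sqrt{dfp}+o(1),\tag{3}
$$

with a constant independent of this choice. We can then apply (3) to a maximiser. Draw $S$ independently of all these data.

Let $\iota$ be the feature map of the Gaussian kernel $e^{-\|x-x'\|^2}$. It takes values in the unit sphere of a Hilbert space, and

$$
|x-x'|_*^2\le\|\iota x-\iota x'\|^2\le2|x-x'|_*^2 .
$$

**Step 1: Landmarks and witnesses.** Give each node $w$ of $H$ an independent clock $\tau_w\sim\mathrm{Exp}(1)$. The *landmarks* are the nodes of $\Lambda=\{w:\tau_w\le p^2\}$, so $\mathbb E|\Lambda|\le p^2n$.

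Suppose that the $L$-ball of $u$ in $H$ is a tree and that some edge leaving $u$ is live in $H$. Let $\mu'_u$ be the law of the walk with $L-1$ edges that starts at $u$ and always chooses uniformly among the live, non-backtracking edges of $H$. Distinct such walks have distinct endpoints. Let $\gamma(u)$ be the walk that minimises $\tau_{\mathrm{end}(\gamma)}/\mu'_u(\gamma)$.

These ratios are independent exponential variables with rates $\mu'_u(\gamma)$. Their minimum is $\mathrm{Exp}(1)$ and is independent of the minimiser. Thus, over the clocks,

$$
\mathbb P(\gamma(u)=\gamma)=\mu'_u(\gamma),\qquad
\mathbb P\big(\gamma(u)=\gamma,\ \mathrm{end}(\gamma)\notin\Lambda\big)=\mu'_u(\gamma)e^{-p^2/\mu'_u(\gamma)}\le\frac{\mu'_u(\gamma)^2}{p^2}.\tag{4}
$$

Call $u$ a *witness* if $\gamma(u)$ is defined and ends at a landmark. For $v\in S$, let $W_v$ be the set of witnesses adjacent to $v$. If $|W_v|\ge2$, then every edge from $v$ to $W_v$ is live in both directions, and so lies in the core.

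Let $\mathcal A$ be the $\sigma$-field generated by $S$, the graph $H$, and the labels, features and clocks of $H$. Landmarks, witnesses and their walks are $\mathcal A$-measurable.

**Step 2: Certificates.** Fix a $pK^{-2L}$-net of the ball of radius $1/p$ in $\mathbb R^{d\times f}$, of size at most $(3K^{2L}/p^2)^{df}$. A *certificate* consists of a learner in $\mathcal H$ and a net point $z_w$ for each landmark $w$. The number $N_{\rm cert}$ of certificates satisfies

$$
\log N_{\rm cert}\lesssim\log|\mathcal H|+|\Lambda|\,dfLK.\tag{5}
$$

The *true certificate* uses $\Phi$, and takes $z_w$ to be a net point nearest to $y_w$.

For $r\ge1$, the *type* of $u\in H$ is the isomorphism class of its $(r-1)$-ball in $H$, with features. The *profile* $c_v$ of $v\in S$ consists of $\xi_v$ and the multiset of types of its neighbours in $H$. For $r=0$ there is a single type and $c_v=\xi_v$.

Fix a certificate, a profile $c$, and a witness $u$ whose type occurs in $c$ (any witness if $r=0$). We define a prediction $Z(c,u)$. Attach to $u$ a new node carrying the feature in $c$. If $r\ge1$, also attach to the new node disjoint copies of the remaining types in $c$. Apply the certificate's learner to this enlargement of $H$. Transport $z_{\mathrm{end}(\gamma(u))}$ backwards along $\gamma(u)$ and then to the new node, using $\mathcal F_{w\trianglelefteq e}^{-1}\mathcal F_{w'\trianglelefteq e}$ to move from $w'$ to $w$. The result is $Z(c,u)$. For each certificate, the function $Z$ is $\mathcal A$-measurable.

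**Step 3: The true certificate predicts well.** Call $v\in S\cap G^\circ$ *good* if $d_v\le L$ and every core neighbour $u$ satisfies three conditions: $u$ is a witness, the walk $v\gamma(u)$ is an intact core walk, and $\|y_w\|\le1/p$ at its endpoint $w$. Let $N_{\rm bad}$ count the other nodes of $S\cap G^\circ$.

For a good node, $W_v$ is exactly its set of core neighbours, so $|W_v|\ge2$. Its profile is determined by $b_r(v)$.

An intact walk $v\gamma$ through $u$ has $\mu_{(v,u)}(v\gamma)=\mu'_u(\gamma)$. So, given $G$ and $S$, it is selected with its $\mu_{(v,u)}$-probability. By (2), the total mass of walks whose endpoint has $\|y_w\|>1/p$ is at most $\sum_wd_w\mathbf 1\{\|y_w\|>1/p\}\le K^2p^2n$. Lemma 11 and (4) now give

$$
\mathbb EN_{\rm bad}\lesssim pn\Big(L(2k)^rp+\frac{\theta^L}{p^2}+K^2p^2+e^{-L}\Big)+o(n)\lesssim LK^2(2k)^rp^2n+o(n).\tag{6}
$$

Let $v$ be good and $u\in W_v$, and let $e_1,\dots,e_L$ be the edges of $v\gamma(u)$. By intactness, their $r$-neighbourhoods in the enlarged graph of Step 2 agree with those in $G$. Each transport step has norm at most $K^2$. Telescoping gives, for the true certificate,

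$$
\|y_v-Z(c_v,u)\|\le K^{2L-1}\sum_{j=1}^L\|\delta_{e_j}y\|+p .
$$

Hence $|y_v-Z(c_v,u)|_*^2\le2LK^{4L-2}\sum_j|\delta_{e_j}y|_*^2+2p^2$. Define

$$
\mathrm{Err}=\sum_{v\text{ good}}\ \sum_{u\in W_v}\|\iota y_v-\iota Z(c_v,u)\|^2 .
$$

Given the graph and $(\Phi,y)$, a walk with first edge $e$ occurs in this sum with probability at most $p$ times its $\mu_e$-probability. By (2),

$$
\mathbb E\,\mathrm{Err}\lesssim pn\big(L^2K^{4L-2}\,\mathbb EE_*(y)+p^2\big).\tag{7}
$$

**Step 4: Agreement forces locality.** Condition on $\mathcal A$ and fix any certificate. Given a profile $c$, let $U_1,\dots,U_D$ be independent, with $U_i$ uniform among the nodes of $H$ of the $i$th type in $c$. Let $I_i$ indicate that $U_i$ is a witness, and put $Y_i=\iota Z(c,U_i)$ when it is. Define

$$
h(c)=\frac{\sum_i\mathbb E[I_iY_i]}{\sum_i\mathbb EI_i},
$$

with $h(c)=0$ if this is undefined. For $r=0$ the ratio does not depend on $D\ge1$. In all cases $\|h(c)\|\le1$.

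The vectors $x_i=\mathbb E[I_i(Y_i-h(c))]$ sum to zero, so $\sum_{i\ne j}\langle x_i,x_j\rangle\le0$. Expanding the square and using independence gives

$$
\mathbb E\sum_{i\ne j}I_iI_j\|Y_i-Y_j\|^2\ \ge\ 2\,\mathbb E\sum_{i\ne j}I_iI_j\|Y_i-h(c)\|^2.\tag{8}
$$

For $v\in S$ with at most $L$ neighbours in $H$, sum over ordered pairs of distinct $u,u'\in W_v$ to define

$$
P_v=\sum_{u\ne u'}\|\iota Z(c_v,u)-h(c_v)\|^2,\qquad Q_v=\sum_{u\ne u'}\|\iota Z(c_v,u)-\iota Z(c_v,u')\|^2 .
$$

For other $v\in S$ put $P_v=Q_v=0$. Both quantities lie in $[0,4L^2]$.

Given $\ell_v=a$, each $u\in H$ is joined to $v$ independently with probability $B_{a\ell_u}/n$. Up to total variation $O(1/n)$, the neighbours are therefore a Poisson number of independent draws, with probabilities proportional to $B_{a\ell_u}$. Condition further on $\xi_v$, the number of draws and their types. The draws remain independent, and each has density in $[\kappa,\kappa^{-1}]$ with respect to the uniform law on its type.

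Every term in (8) is nonnegative and involves only two draws. Changing measure on both sides therefore gives, uniformly in the certificate,

$$
\mathbb E[P_v-\kappa^{-4}Q_v\mid\mathcal A]\le O(L^2/n).\tag{9}
$$

**Step 5: All certificates at once.** Given $\mathcal A$ and a certificate, the variables $P_v-\kappa^{-4}Q_v$ for $v\in S$ are independent. Indeed, each depends only on the feature of $v$ and its edges to $H$. Hoeffding's maximal inequality, together with (5) and (9), yields

$$
\mathbb E\max_{\text{certificates}}\sum_{v\in S}(P_v-\kappa^{-4}Q_v)\lesssim L^2\,\mathbb E\sqrt{|S|\log N_{\rm cert}}+o(n)\lesssim pnL^2\sqrt{dfpLK}+o(n).\tag{10}
$$

Now use the true certificate. Nodes outside the core have $Q_v=0$. By the triangle inequality, $\sum_vQ_v\le4L\,\mathrm{Err}+4L^2N_{\rm bad}$. A good node has at least two witnesses, so for any $u\in W_v$,

$$
\|\iota y_v-h(c_v)\|^2\le2\|\iota y_v-\iota Z(c_v,u)\|^2+2P_v .
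$$

For a set $J$ of nodes, let $\mathrm{ss}(J)=\min_x\sum_{v\in J}\|\iota y_v-x\|^2$. Let $J$ range over the classes of core nodes with the same ball $b_r$. The good nodes of one class share a profile, and each bad node contributes at most $4$. Combining (6), (7) and (10),

$$
\mathbb E\sum_J\mathrm{ss}(J\cap S)\lesssim pn\Big(L^3K^{4L-2}\,\mathbb EE_*(y)+L^3K^2(2k)^r\sqrt{dfp}\Big)+o(n).\tag{11}
$$

**Step 6: Removing the sample.** The set $S$ is independent of $y$ and of the classes. For $|J|\ge2$, unbiasedness of the sample variance and the bound $\mathrm{ss}(J)\le|J|$ give

$$
\mathbb E_S\,\mathrm{ss}(J\cap S)=\frac{\mathbb E_S(|J\cap S|-1)_+}{|J|-1}\,\mathrm{ss}(J)\ge p\,\mathrm{ss}(J)-1 .
$$

The final inequality is trivial for singletons. There are countably many ball types and their law converges, so the expected number of classes is $o(n)$.

Finally, the average of $\sum_{v\in J}\|\iota y_v-\iota y_w\|^2$ over $w\in J$ is $2\,\mathrm{ss}(J)$. Choosing the best representative $y_w$ in each class gives $nU(y)\le2\sum_J\mathrm{ss}(J)$. With (11), this proves (3). ∎

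### A.3 Proof of Theorem 4

Fix $\eta>0$. We claim that there are a finite partition $\Pi$, an $\eta$-rare set, and finitely many $r$-local $K$-bounded learners $\Phi'$ that see only the cells of $\Pi$, such that every $\Phi\in\mathcal H$ is within $\eta$ of some $\Phi'$ outside the rare set.

By tameness it suffices to treat finitely many $\Phi$. The expected number of directed edges with neighbourhood in a given measurable set, divided by $n$, converges to a finite measure. This follows from (F1), because features are independent given the labels. Take refining finite partitions that generate the Borel sets. Under the limiting measure, the conditional expectations of $\Phi$ given the quantised neighbourhood converge almost everywhere to $\Phi$. Replacing their values by nearest $K$-bounded matrices proves the claim.

Given $\Phi$ and $X$, put $y_v=D_v^{-1/2}X_v$. Since $D_v\succeq K^{-2}d_vI$, we have $\sum_vd_v\|y_v\|^2\le K^2n$. Let $N_{\rm rare}$ count the rare directed edges, and use primes for quantities computed with $\Phi'$. Then

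$$
E'_*(y)\le2E_{\mathcal F}(X)+4K^2\eta^2+N_{\rm rare}/n .
$$

If no rare edge leaves $v$, then $\|D_v^{1/2}-D_v'^{1/2}\|^2\le\|D_v-D'_v\|\le2K\eta d_v$.

The matrix $D'_v$ is a function of $b^\Pi_{r+1}(v)$, and it equals $d_vI$ when $K=1$. So $D_v'^{1/2}h(b^\Pi_r(v))$ is allowed in the infimum defining $V_s^\Pi$. Moreover $\|D'_v\|\le K^2L$ when $d_v\le L$. With $U$ computed from the quantised features, we obtain

$$
V_s^\Pi(X)\le2K^2L\,U(y)+4K^3\eta+\frac{N_{\rm rare}+\#\{v:d_v>L\}}n .
$$

Apply Proposition 12 and take $A\ge4A_0$. The left side in Theorem 4 is then at most a constant times

$$
L^4K^4(2k)^r\sqrt{df}\,\theta^{L/8}+e^{-L},
$$

plus a term that vanishes with $\eta$. If $A$ is large in terms of $(\pi,B)$ and $L\ge A(r+\log(2Kdf))$, the first contribution is at most $\frac12e^{-L/A}$. Choose $\eta$ so that the second is too. ∎

## Appendix B: Proofs for the Power of Frozen Sheaves

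**Proof of Corollary 5.** Since $\sup_{x\ge0}xe^{-2tx}\le1/t$, diffusion has energy at most $1/t$ at all times in $[t,\infty]$. For $K=1$, apply Theorem 4 with $L=\lceil A(r+\log(2dft))\rceil$. For general $K$ and large $t$, use $L=\lfloor\log t/(8\log 2K)\rfloor$, so that $K^{4L}\le\sqrt t$. This proves the variance bounds.

Let $h$ attain $V_s^\Pi(X)$. At most $nV_s^\Pi(X)/\Gamma^2$ core nodes have $\|X_v-h(d_v,b^\Pi_s(v))\|\ge\Gamma$. Any other node that a readout $g$ classifies with margin $\Gamma$ is correctly classified by $g\circ h$, which is a function of the quantised view.

By Lemma 10, the empirical law of the quantised view and label on the core converges in probability. The space is countable, so this convergence holds in total variation. The best function of the quantised view therefore has accuracy at most $\beta_s+o(1)$ in probability. Finally, $|G^\circ|/n$ tends to a positive constant, which we absorb into $\epsilon(t)$. ∎

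**Proof of Proposition 6.** Constants here may also depend on the feature laws. Identify the features with $\mathbb Z/3$ and $\mathbb R^2$ with $\mathbb C$. Set $\Phi(a,a)=1$ and $\Phi(a,a\pm1)=e^{\mp i\varepsilon/2}$. The transport from feature $a+1$ to feature $a$ is then $e^{i\varepsilon}$.

Start from $y_v(0)=1$, that is, $X_v(0)=\sqrt{d_v}$. With high probability $\|X(0)\|^2\le2kn$, and rescaling only changes constants. The maximum principle gives $|y_v(t)|\le1$. The spectral theorem gives

$$
\|\dot X(t)\|^2\lesssim n/t^2,\qquad\|X(t)-X(0)\|^2\le tnE_{\mathcal F}(X(0))\lesssim t\varepsilon^2n .
$$

It suffices to treat the finest partition. Put $V=V_0^\Pi(X(t))$ and $h_a=h(3,a)/\sqrt3$ for an optimal $h$. We may assume $|h_a|\le1$. The sum of $|y_v-h_{\xi_v}|^2$ over core nodes of degree three is then at most $4nV$.

Consider the core nodes of degree three and feature $a$ whose neighbours are all core nodes of degree three and feature $a+1$. By Lemma 10, there are $\gtrsim n$ of them with high probability. At each one, $\dot y_v=\frac13e^{i\varepsilon}\sum_{u\sim v}y_u-y_v$. Averaging over these nodes gives

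$$
|e^{i\varepsilon}h_{a+1}-h_a|^2\lesssim V+t^{-2},\qquad|h_0-1|^2\lesssim V+t\varepsilon^2 .
$$

Going around $\mathbb Z/3$, we obtain $|e^{3i\varepsilon}-1|^2|h_0|^2\lesssim V+t^{-2}$. Take $\varepsilon=c_0t^{-1/2}$ with $c_0$ small. Either $V$ exceeds a positive constant or $|h_0|\ge1/2$. In both cases $V\gtrsim1/t$ for large $t$. ∎

## Appendix C: Proofs for the Power of Evolving Sheaves

**Proof of Theorem 7.** Let the feature set be $\{1,\dots,N\}$, and assume $\delta\le1/(2C)$. Let $\varepsilon>0$ be small. In this proof $o(1)$ refers to $\varepsilon\to0$, uniformly over graphs and nodes.

Write $X_v=\sqrt{d_v}\,\rho_vs_v$ with $s_v\in S^2$. Let $\lambda$ and $\varphi=\varepsilon w$ be longitude and latitude. The longitude will serve as a clock, and $w$ will store a colour. The encoder sends $\xi$ to the point $(\lambda,w)=(0,\xi)$.

**Step 1: Realising a prescribed motion.** Extend $\lambda,\varphi$ from a neighbourhood of $[0,5]\times[-\frac12,\frac12]$ to smooth real functions on $S^2$ with $|\varphi|\le1$. Let $M(s)\in SO(3)$ have as columns the point with coordinates $(\lambda(s),\varphi(s))$ and the unit east and north vectors there. Let $R_{ij}(\alpha)$ rotate the $i$th basis vector towards the $j$th by the angle $\alpha$.

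Choose a smooth antisymmetric function $\sigma(w,w')$ that equals $\operatorname{sign}(i-j)$ whenever $w,w'$ are within $1/4$ of features $i,j$. Given a smooth *slope* $g(s,s')\in\mathbb R$ and a smooth *brake* $\zeta(s)\in[0,1]$, define

$$
\omega=\varepsilon\,\sigma(w,w')\zeta(s)\zeta(s'),\qquad
\alpha=\arctan\frac{\varepsilon g(s,s')}{\cos\varphi(s)}+\frac\pi2\big(1-\sigma(w,w')\big),
$$

$$
\Phi(s,s')=\big(M(s)R_{23}(\alpha)R_{12}(\omega/2)\big)^\top .
$$

The angle $\omega$ is antisymmetric and $R_{23}$ fixes the first basis vector. So, in the coordinate rectangle,

$$
\Phi(s,s')^\top\Phi(s',s)\,s'=\cos\omega\ s+\sin\omega\,\big(\cos\alpha\ \mathrm{east}(s)+\sin\alpha\ \mathrm{north}(s)\big).
$$

Suppose that every node has $\lambda_v\in[0,5]$ and $|w_v-\xi_v|\le1/4$. Put

$$
\chi_{vu}=\mathbf 1\{\xi_v\ne\xi_u\}\,\zeta(s_v)\zeta(s_u),\qquad 
m_{vu}=\frac{\rho_u}{\rho_v}\,\frac{\sin(\varepsilon\chi_{vu})}{\sqrt{\cos^2\varphi_v+\varepsilon^2g(s_v,s_u)^2}}\ge0 .
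$$

Equation (1) then becomes

$$
\dot\lambda_v=\frac1{d_v}\sum_{u\sim v}m_{vu},\qquad
\dot w_v=\frac1{d_v}\sum_{u\sim v}m_{vu}\,g(s_v,s_u),\qquad
\dot\rho_v=\frac1{d_v}\sum_{u\sim v}\rho_u\cos(\varepsilon\chi_{vu})-\rho_v.\tag{12}
$$

The maximum principle gives $e^{-\varepsilon^2t/2}\le\rho_v\le1$. In particular, $\rho_v=1+o(1)$ for $t\le7/\varepsilon$.

**Step 2: Codes, slope and brake.** Let $\mathcal C_0=\{1,\dots,N\}$. Let $\mathcal C_j$ consist of the pairs $(c,J)$ with $c\in\mathcal C_{j-1}$ and $\emptyset\ne J\subseteq\mathcal C_{j-1}$. Neighbours of a proper node have distinct colours. So $c_j(v)\in\mathcal C_j$ whenever the $j$-ball of $v$ consists of proper nodes.

We assign to each $c\in\mathcal C_j$ a real code $\langle c\rangle$ and a closed interval $I(c)$ of radius $r_j$ around it. Start with $\langle i\rangle=i$ and $r_0=1/4$. At level $j$, choose rationally independent numbers $a_j(c)\in(0,r_{j-1}/4]$ for $c\in\mathcal C_{j-1}$, and put

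$$
\langle(c,J)\rangle=\langle c\rangle+\frac1{|J|}\sum_{c'\in J}a_j(c').
$$

These codes are distinct. Choose $r_j\le r_{j-1}/4$ so that their intervals are disjoint. Next choose the following smooth functions.

* Bumps $g_1,\dots,g_R\ge0$ of integral one, supported in disjoint closed intervals of $(0,1)$ in increasing order. We call these intervals *windows*.
* Functions $\tilde a_j:\mathbb R\to[0,r_{j-1}/4]$ equal to $a_j(c)$ on $I(c)$ for each $c\in\mathcal C_{j-1}$.
* Functions $\theta_c:\mathbb R\to[0,1]$, for $c\in\mathcal C_R$, with disjoint supports and $\theta_c=1$ on $I(c)$.
* Functions $q_c:\mathbb R\to[0,r_R/4]$, for $c\in\mathcal C_R$, supported in $(1,1+1/C)$, such that
$$
\mathrm{len}_c(\lambda)=\int_0^\lambda\sqrt{1+\varepsilon^2q_c'(x)^2}\,dx\quad\text{satisfies}\quad\mathrm{len}_c(\lambda^*_{\psi(c)})=6 .
$$

To find $q_c$, take a function that oscillates enough to make this length exceed $6$, and scale it down. This works because $\lambda^*_{\psi(c)}\le5$. The detours $q_c$ will make all classes reach their targets at the same time. Of the listed functions, only they depend on $\varepsilon$. Set

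$$
g(s,s')=\sum_{j=1}^Rg_j(\lambda)\,\tilde a_j(w')+\sum_{c\in\mathcal C_R}\theta_c(w)\,q_c'(\lambda),
$$

where $(\lambda,w)$ are the coordinates of $s$ and $w'$ is that of $s'$.

Choose $\zeta$ equal to $1$ for $\lambda\le1+1/C$ and to $0$ for $\lambda\ge5$. For $w\in I(c)$ with $c\in\mathcal C_R$, require also that $\zeta=1$ for $\lambda\le\lambda^*_{\psi(c)}-\delta/4$ and $\zeta=0$ for $\lambda\ge\lambda^*_{\psi(c)}$.

**Step 3: Stored colours persist.** Consider any node, proper or not. Its longitude is nondecreasing and cannot pass $5$. By (12), its coordinate $w$ changes by at most $r_{j-1}/4$ in window $j$.

For $\lambda\ge1$, either $w$ stays fixed or it obeys $\dot w=\theta_c(w)q_c'(\lambda)\dot\lambda$ for a single $c$. In the latter case it is given by the flow of $\theta_c$ at time $q_c(\lambda)$, so it moves by at most $r_R/4$.

The total displacement after window $j$ is therefore at most $r_j/3$, where window $0$ means the start. The case $j=0$ shows that (12) holds for all time. In general, a node that leaves window $j$ within $r_j/2$ of $\langle c\rangle$, for $c\in\mathcal C_j$, stays in $I(c)$ forever.

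**Step 4: The windows compute WL colours.** Every node has $\dot\lambda_v\le(1+o(1))\varepsilon$ for $t\le7/\varepsilon$. Hence no brake acts before time $(1+\frac1{2C})/\varepsilon$. While a proper node $v$ has $\lambda_v\le1$, all its weights are therefore $m_{vu}=(1+o(1))\varepsilon$, and $\lambda_v(t)=\varepsilon t+o(1)$.

We claim that if the $j$-ball of $v$ consists of proper nodes, then $v$ leaves window $j$ with $w_v=\langle c_j(v)\rangle+o(1)$. This is clear for $j=0$.

For $j\ge1$, the induction hypothesis applies to $v$ and its neighbours. Their clocks agree up to $o(1)$, and the windows are separated. So while $v$ is in window $j$, each neighbour $u$ has left window $j-1$ and has $w_u\in I(c_{j-1}(u))$. Throughout the window,

$$
\frac{dw_v}{d\lambda_v}=g_j(\lambda_v)\Big(\frac1{d_v}\sum_{u\sim v}a_j(c_{j-1}(u))+o(1)\Big).
$$

The neighbours have distinct colours, so integration proves the claim.

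**Step 5: Nodes reach their targets.** Suppose the $R$-ball of $u$ consists of proper nodes, and put $c=c_R(u)$. For $\lambda_u\le1$ its slope is bounded independently of $\varepsilon$. For $\lambda_u\ge1$ we have $w_u\in I(c)$, and its slope is $q'_c(\lambda_u)$. In both ranges, for $t\le7/\varepsilon$,

$$
\frac d{dt}\,\mathrm{len}_c(\lambda_u)=(1+o(1))\,\frac\varepsilon{d_u}\sum_{u'\sim u}\chi_{uu'} .
$$

Thus $\mathrm{len}_c(\lambda_u)\le6-\delta/4$, and hence $\zeta(s_u)=1$, up to time $t_*=(6-\delta/3)/\varepsilon$.

For $v$ as in the theorem, this applies to $v$ and all its neighbours. So $\chi_{vu}=1$ on every edge at $v$ until $t_*$, and $\mathrm{len}_{c_R(v)}(\lambda_v(t_*))\ge6-\delta/2$. Writing $a=\psi(c_R(v))$, monotonicity and the brake give

$$
\lambda_a^*-\delta/2\le\lambda_v(t)\le\lambda_a^*\qquad\text{for all }t\ge t_* .
$$

At every node, $\lambda_v$ is monotone and bounded, and $|\dot w_v|\le\|g\|_\infty\dot\lambda_v$. Hence all directions $s_v$ converge.

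**Step 6: The norm survives.** Work on one connected component. Using $1-\cos x\le x\sin x$ on $[0,1]$ and $\rho_v\le1$,

$$
-\frac d{dt}\sum_vd_v\rho_v=\sum_v\sum_{u\sim v}\rho_u\big(1-\cos(\varepsilon\chi_{vu})\big)\le\varepsilon\sum_v\sum_{u\sim v}m_{vu}\big(1+\varepsilon|g(s_v,s_u)|\big).
$$

Each node meets at most one detour $q_c$. So the time integral of the inner sum on the right is at most

$$
d_v\Big(5+\varepsilon\sum_j\frac{r_{j-1}}4+\max_c\varepsilon\int|q'_c|\Big)\le12\,d_v .
$$

Thus $\rho$ solves the ordinary random-walk heat equation with an integrable forcing term. It converges to a constant on the component, and this constant lies in $[1-12\varepsilon,1]$.

Since $|\varphi_v|\le(N+1)\varepsilon$, the final error is at most $\delta/2+(N+13)\varepsilon$. This is at most $\delta$ for small $\varepsilon$. ∎

**Proof of Corollary 8.** Choose $R\ge1$ with $\beta_R\ge\beta_\infty-\delta/4$, and condition on the root of $T$ being in the core. By martingale convergence, a fine enough finite partition admits a classifier of the quantised $R$-ball with accuracy at least $\beta_R-\delta/4$. The features have no atoms, so we may refine the partition until all nodes within distance $R+2$ of the root lie in distinct cells with probability at least $1-\delta/4$.

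On a tree, $c_R$ determines the $R$-ball. The classifier is therefore a function $\psi$ of $c_R$. Apply Theorem 7 to the quantised features, with error $1/(2C)$.

The targets are separated by angles of at least $4/C$. So $\mathbf t_a$ is at distance at least $\sin(2/C)\ge3/(2C)$ from the boundary of its decision cone. Every node covered by Theorem 7 and correctly labelled by $\psi$ thus has margin at least $\sqrt{d_v}/C\ge1/C$. Lemma 10 transfers the accuracy from $T$ to $G$. ∎

**Proof of Corollary 9.** Take balanced labels $\pm1$ and $B_{ab}=\bar d\,(1+\vartheta ab)$, where $\vartheta=\pm1/2$. Let $\xi_v\sim\mathcal N(\mu\ell_v,1)$ with $\mu>0$. On $T$, with root $o$, consider

$$
\Theta_R=\frac1{\mu(\bar d\vartheta)^R}\sum_{\mathrm{dist}(o,v)=R}\xi_v .
$$

The normalised label sums $(\bar d\vartheta)^{-j}\sum_{\mathrm{dist}(o,v)=j}\ell_v$ form a martingale started at $\ell_o$. Its $j$th increment has variance $(4/\bar d)^j$. Hence, for $\bar d>4$,

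$$
\mathbb E(\Theta_R-\ell_o)^2=\sum_{j=1}^R(4/\bar d)^j+\mu^{-2}(4/\bar d)^R\ \xrightarrow[R\to\infty]{}\ \frac4{\bar d-4}.
$$

This quantity bounds the error probability of $\operatorname{sign}\Theta_R$. The probability that $o$ is in the core tends to one as $\bar d\to\infty$. We can therefore fix $\bar d$ so that $\beta_\infty\ge1-\delta/2$ for every $\mu>0$.

The shape of $T$ is independent of $\ell_o$, and its $(r+1)$-ball is almost surely finite. So $\beta_{r+1}\to1/2$ as $\mu\to0$. Fix $\mu$ with $\beta_{r+1}\le1/2+\delta$. The first claim follows from Corollary 5 by letting $t\to\infty$, and the second from Corollary 8. ∎
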